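# Nesterov's Momentum Needs Wider Deep ReLU Networks than Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for training ReLU networks with momentum ask for more neurons than the corresponding guarantees for gradient descent. These are sufficient conditions, so they leave open whether the extra width is needed. We show that it is, for the architecture, random initialization and hyperparameters of Liao and Kyrillidis (2024). At every depth of at least three, we construct datasets of fixed size, with condition number $\kappa\to\infty$, on which gradient descent converges at constant width. On the same data, the critical width of Nesterov's momentum is $\Theta(\sqrt\kappa)$. At a width of this order, momentum permanently deactivates every neuron on one sample, and the loss does not tend to zero. A matching upper bound holds for all non-degenerate input directions and arbitrary sample weights.

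## 1 Introduction

Over-parameterization and momentum both make neural networks easier to train. Liao and Kyrillidis (2024) connected the two for deep ReLU networks. When the last hidden layer is wide enough, Nesterov's momentum converges at rate $1-\Theta(1/\sqrt\kappa)$, against $1-\Theta(1/\kappa)$ for gradient descent. Their proof uses strong convexity in the output weights and treats the motion of the hidden weights as an error.

Their width requirement is larger than that of Nguyen (2021) for gradient descent, which they attribute to the harder analysis. This raises a question: *can the analysis be improved until acceleration needs no more width than gradient descent?*

**Our contribution.** The answer is no, and we determine the size of the gap. Let $N$ be the width of the last hidden layer and $\beta$ the momentum parameter. The sample size and the other widths are held fixed.

**Theorem 1 (Informal statement of Theorem 9).** *At every depth $\Lambda\ge3$ there are datasets with $\kappa\to\infty$ for which the following holds with high probability. Gradient descent converges linearly once $N$ exceeds a constant. Nesterov's momentum, tuned as by Liao and Kyrillidis, fails to reach zero loss at a width $N=\Theta(\sqrt\kappa)$.*

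**Theorem 2 (Informal statement of Theorem 4).** *For any non-degenerate input directions, bounded labels and arbitrary sample weights, width $N\ge C/(1-\beta)$ suffices for linear convergence. In particular, width $O(\sqrt\kappa)$ gives the accelerated rate.*

So a speed-up by a factor $1/(1-\beta)$ can cost the same factor in width. While the output layer fits the data, the hidden weights receive an impulse of order $1/N$. Nothing cancels this impulse, because the output layer keeps compensating for the moving features. The hidden weights therefore coast for about $1/(1-\beta)$ iterations. We compute the direction of this drift and place a sample where the drift deactivates it.

### 1.1 Related Works

**Width requirements in neural network training.** Nguyen (2021) analyzes gradient descent on deep ReLU networks with one wide layer. Acceleration is proved for shallow networks by Wang et al. (2021) and Liu et al. (2022), and for deep networks by Liao and Kyrillidis (2024). Roy and Chakraborty (2026) obtain a momentum-independent width for Muon, with a momentum-dependent step size and no claim of acceleration. All of these widths are sufficient conditions. We know of no earlier proof that momentum requires more width than gradient descent.

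Our result does not contradict the theorem of Liao and Kyrillidis on a fixed dataset. Their proof absorbs the conditioning of the initial features into its constants, and we show that this dependence cannot be removed. Nguyen's conditions also fail at fixed width as $\kappa\to\infty$, so the gradient descent half of the separation needs a new argument too.

**Limits of momentum.** Yue et al. (2023) rule out acceleration under the Polyak–Łojasiewicz condition alone. Gupta and Wojtowytsch (2025) and Hermant (2026) recover it under aiming conditions. These results concern function classes and give no lower bound on width.

Two works are closest to our mechanism. Arnekvist et al. (2020) link momentum to dying ReLUs, through experiments and an analysis of oscillations of a single unit. Papazov et al. (2024) show that momentum changes the balance between the layers of a diagonal linear network.

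## 2 Problem Setup and Assumptions

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\sigma(t)=\max\{t,0\}$, and $\gamma=1-\beta$. For a sequence $q_k$, let $\Delta q_k=q_{k+1}-q_k$ with $\Delta q_{-1}=0$, and let $Dq_k=\Delta q_k-\beta\Delta q_{k-1}$. Constants $C$ may change from line to line.

The network has depth $\Lambda\ge3$ and is given by
$$f_0(x)=x,\qquad f_\ell(x)=\sigma(W_\ell^\top f_{\ell-1}(x)),\qquad F(x)=W_\Lambda^\top f_{\Lambda-1}(x)\in\mathbb R,$$
where $W_\ell\in\mathbb R^{d_{\ell-1}\times d_\ell}$. Put $m=d_{\Lambda-2}$ and $N=d_{\Lambda-1}$. We call layers $1,\dots,\Lambda-2$ *narrow*. As in Liao and Kyrillidis (2024), the initial weights are independent centered Gaussians, of variance $1/d_{\ell-1}$ for $\ell<\Lambda$ and $N^{-3/2}$ for $\ell=\Lambda$. Gradients are computed by backpropagation with $\sigma'(0)=0$.

The samples are $(s_ix_i,s_iy_i)$ for $i\in[n]$, with $\|x_i\|=\sqrt{d_0}$, $|y_i|\le1$, and positive scales satisfying $\max_i s_i=1$. By homogeneity, the squared loss is
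$$\mathcal L=\tfrac12\sum_i s_i^2\,(F(x_i)-y_i)^2 .$$
Let $X$ have rows $s_ix_i^\top$. Let $\alpha_0$ be the $n$-th singular value of the matrix with rows $f_{\Lambda-1}(s_ix_i)^\top$ at initialization. For a constant $c\in(0,1]$, the parameters of Liao and Kyrillidis are
$$L_1=\|X\|_F^2\prod_{\ell<\Lambda}4\|W_\ell(0)\|^2,\quad \kappa=\frac{2L_1}{\alpha_0^2},\quad \eta=\frac c{L_1},\quad \beta_\star=\frac{4\sqrt\kappa-\sqrt c}{4\sqrt\kappa+7\sqrt c}.\tag{1}$$
We always use this $\eta$, and we allow any $\beta\in[0,1)$. Starting from $\theta_0=w_0$, the method is
$$w_{k+1}=\theta_k-g_k,\qquad \theta_{k+1}=w_{k+1}+\beta(w_{k+1}-w_k),\qquad g_k=\eta\nabla\mathcal L(\theta_k).\tag{2}$$
Gradient descent is the case $\beta=0$. With $\mu_k=\theta_k-w_k$ and $g_{-1}=0$,
$$\mu_{k+1}=\beta(\mu_k-g_k),\qquad \Delta\theta_k=\mu_{k+1}-g_k,\qquad D\theta_k=-(1+\beta)g_k+\beta g_{k-1}.\tag{3}$$

**Definition 1 (Critical width).** Given a dataset and a rule for choosing $\beta$, let $N^\star$ be the least positive integer such that $\mathbb P(\mathcal L(w_k)\to0)\ge1/2$ for every $N\ge N^\star$.

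Any convergence theorem of the form "width at least $N_0$ suffices" must have $N_0\ge N^\star$.

We partition the parameters into the narrow weights $v=(W_1,\dots,W_{\Lambda-2})$, the wide layer $W=W_{\Lambda-1}$, and the rescaled output layer $b=\sqrt N\,W_\Lambda$. Let $u=(v,W)$. Let $\Phi(u)$ have rows $f_{\Lambda-1}(x_i)^\top/\sqrt N$, and set
$$K=\Phi\Phi^\top,\qquad r=\Phi b-y,\qquad J=\partial_u(\Phi b).$$
A subscript $k$ means evaluation at $\theta_k$. With $h=N\eta$ and $P=h\,\mathrm{diag}(s_i^2)$, equation (3) holds for $b$ and $u$ with
$$g^b_k=\Phi_k^\top p_k,\qquad g^u_k=N^{-1}J_k^\top p_k,\qquad p_k=Pr_k.\tag{4}$$
The definition of $L_1$ gives
$$\operatorname{tr}(PK_0)\le c\,4^{1-\Lambda}\le1/16.\tag{5}$$

Let $\psi_i(v)=f_{\Lambda-2}(x_i)$. For $\omega\sim\mathcal N(0,I/m)$, define
$$\mathsf k(\psi,\psi')=\mathbb E\,\sigma(\omega^\top\psi)\sigma(\omega^\top\psi'),\qquad \bar K(v)_{ij}=\mathsf k(\psi_i(v),\psi_j(v)).$$

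**Assumption 1.** The vectors $\psi_i(v_0)$ are nonzero and pairwise non-parallel.

This is necessary for $\alpha_0>0$, because the $\psi_i$ are nonnegative. It is also equivalent to $\bar K(v_0)\succ0$, because the functions $\omega\mapsto\sigma(\omega^\top\psi_i)$ then have kinks on distinct hyperplanes and are linearly independent.

The next lemma collects what we need from the randomness of the last two layers. Write
$$B(W,\psi)=N^{-1/2}W\operatorname{diag}(\sigma'(W^\top\psi)),\qquad \Sigma(\psi,\psi')=\mathbb E\,[\omega\omega^\top\sigma'(\omega^\top\psi)\sigma'(\omega^\top\psi')].$$

**Lemma 3.** *There are events $\mathcal E_N$, depending only on the last two layers, with $\mathbb P(\mathcal E_N)\to1$ and the following properties. Each $o(1)$ is bounded by a deterministic null sequence. On $\mathcal E_N$ we have $W(0)W(0)^\top/N=I/m+o(1)$ and $\|b_0\|\le2N^{1/4}$. Uniformly over $\psi,\psi'$ and $\|W-W(0)\|_F\le\log N$,*
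$$B(W,\psi)b_0=o(1),\qquad B(W,\psi)B(W,\psi')^\top=\Sigma(\psi,\psi')+o(1).\tag{6}$$
*Consequently, fix $R\ge\|v_0\|$. For large $N$, all $u,u'$ within distance $R$ of $u_0$, and all $b$,*
$$K=\bar K(v)+o(1),\qquad \|\Phi(u)-\Phi(u')\|\le C\|u-u'\|,\tag{7}$$
$$\|\Phi b\|+\|J\|\le C(1+\|b-b_0\|),\qquad \|(\Phi(u)-\Phi(u'))b\|\le C(1+\|b-b_0\|)\|u-u'\|.\tag{8}$$

## 3 The Width Requirement of Nesterov's Momentum

### 3.1 Warmup: Convergence above Width $C/(1-\beta)$

**Theorem 4.** *Let Assumption 1 hold. There is a constant $C$ such that, on $\mathcal E_N$, for all scales, all $y\in[-1,1]^n$, and all $\beta$ with $N\gamma\ge C$,*
$$\mathcal L(w_k)\le C\Big(1-\frac1C\min\Big\{\gamma,\frac1{\gamma\kappa}\Big\}\Big)^k\qquad\text{for all }k\ge0.$$
*The constant depends only on $n$, $\Lambda$, $c$, $d_0,\dots,d_{\Lambda-2}$, and upper bounds on $\|v_0\|$ and $\|\bar K(v_0)^{-1}\|$.*

The scales can make $\kappa$ arbitrarily large, but they do not enter $C$. Gradient descent therefore has rate $1-\Omega(1/\kappa)$ at constant width, and the tuning (1) has rate $1-\Omega(1/\sqrt\kappa)$ at width $O(\sqrt\kappa)$. In between, the choice $\gamma=\max\{C/N,\kappa^{-1/2}\}$ reaches loss $\varepsilon$ in $O((\sqrt\kappa+\kappa/N)\log(1/\varepsilon))$ iterations.

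### 3.2 Drift of Nesterov's Momentum

We now describe training when $N\gamma$ stays bounded. Let samples $1,\dots,n-1$ be *heavy*, with scale $1$. Let sample $n$ be *light*, with scale $\epsilon\to0$. In this subsection, $\bar K(v)$ and $y$ are restricted to the heavy samples, and $\bar K=\bar K(v_0)$. On $\mathcal E_N$, the number $h$ has a limit $\bar h>0$, and $\bar h\operatorname{tr}\bar K\le1/16$ by (5).

**Assumption 2.** At $v_0$, no narrow preactivation of a heavy sample is zero.

The residual polynomials of (2) at $\beta=1$ are
$$\pi_0=1,\qquad \pi_1(t)=1-2t,\qquad \pi_{k+1}=(1-t)(2\pi_k-\pi_{k-1}).$$
For $t=\sin^2\vartheta\in(0,1/2]$, the recursion gives $\pi_k(t)=\cos^{k-1}\vartheta\,\cos((k+1)\vartheta)$. Summing geometric series yields
$$|\pi_k(t)|\le2(1-t)^{k/2},\qquad \sum_k\pi_k(t)=0,\qquad \sum_k\pi_k(t)^2=\frac2{t(4-3t)}.\tag{9}$$
Let $\bar r_k=-\pi_k(\bar h\bar K)y$ and $U_{ij}=\nabla_v\,\mathsf k(\psi_i(v),\psi_j(v_0))|_{v=v_0}$. The *drift* $V$ is defined by
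$$M=\bar h\sum_{k\ge0}\bar r_k\bar r_k^\top\bar K^{-1},\qquad V=-\sum_{i,j<n}M_{ij}U_{ij}.\tag{10}$$
By homogeneity, the inner product of $W_\ell(0)$ with the $\ell$-th block of $U_{ij}$ is $\bar K_{ij}$. Hence, for every narrow layer,
$$\langle V_\ell,W_\ell(0)\rangle=-\bar h\sum_k\|\bar r_k\|^2\le-\tfrac12\,y^\top\bar K^{-1}y.$$
The drift is thus nonzero whenever $y\ne0$, and it initially shrinks every narrow layer.

Fix $\tau>0$. The remaining assumptions concern the segment $v_0+[0,\tau]V$.

**Assumption 3.** For $t\in[0,\tau]$, we have $\bar K(v_0+tV)\succ0$ and $\bar h\operatorname{tr}\bar K(v_0+tV)\le1/4$.

**Assumption 4.** For $t\in[\tau/2,\tau]$, all first-layer preactivations of $x_n$ at $v_0+tV$ are negative.

**Theorem 5.** *Let Assumptions 1–4 hold. Let $N\to\infty$ along any sequence with initializations in $\mathcal E_N$, with $N\gamma\to1/\tau$, and with $\epsilon=O(\gamma)$. Then*
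$$\sup_{k\ge0}\|v_k-v_0-\tau(1-\beta^k)V\|\to0.$$
*For large $N$, the network $w_k$ satisfies $F(x_n)=0$ for every $k\ge1/\gamma$.*

The limit is uniform over all iterations, although the weights travel a distance of order one and activation patterns may change.

### 3.3 Technical Difficulty

For $\rho\in[1-\gamma/2,1]$, write $|q|_T=\sum_{k<T}\rho^{-k}\|q_k\|$.

**Difficulty 1.** *Momentum responds to second differences of the features. ReLU has no bounded second derivative, and a neuron may cross its kink many times.*

We avoid counting crossings. Convexity makes all their contributions have the same sign, so their sum telescopes. This is a discrete analogue of the inequality of Kato (1972). Let $\varphi_j$ be column $j$ of $\Phi$, and let $\omega_j$ be column $j$ of $W(0)$. Put $a_j=(1+\|\omega_j\|)/\sqrt N$, so that $\sum_ja_j^2\le C$ on $\mathcal E_N$.

**Lemma 6.** *Suppose $G=|g^u|_T\le R\gamma$. Then $\max_{k<T}\|\Delta u_k\|\le3G$ and $|\Delta u|_T\le6G/\gamma$. Moreover,*
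$$\max_{k\le T}\|\varphi_{j,k}\|\le Ca_j,\qquad |D\varphi_j|_T\le Ca_jG,$$
*where $C$ depends only on $R$, $\|v_0\|$ and the fixed dimensions.*

**Difficulty 2.** *The usual argument bounds $\sum_k\|p_k\|$ by the largest gradient times the longest convergence time. This loses a power of $\kappa$ and hides the separation.*

Large gradients belong to fast modes, so we track each spectral scale separately.

**Lemma 7.** *Let $P$ be positive and diagonal, with smallest diagonal entry $P_{\min}$. Let $K_0,\dots,K_T$ be symmetric, with $C_0^{-1}I\preceq K_k\preceq C_0I$, $\operatorname{tr}(PK_k)\le1/2$ and $\sum_{k<T}\|\Delta K_k\|\le C_0$. Suppose $z_0=0$ and*
$$r_k=q_k+K_kz_k,\quad p_k=Pr_k,\quad q_{k+1}=r_k-K_kp_k+e_k,\quad z_{k+1}=\beta(z_k-p_k).\tag{11}$$
*There are $C_1\ge2$ and $C$, depending only on $n$ and $C_0$, such that for $\rho=1-\min\{\gamma,P_{\min}/\gamma\}/C_1$,*
$$\max_{k\le T}\rho^{-k}(\|q_k\|+\|z_k\|)+|p|_{T+1}\le C(\|q_0\|+|e|_T).$$

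### 3.4 Proof Overview

For Theorem 4, we write the residual dynamics in the form (11). Lemma 7 bounds the total hidden gradient by $C/N$. Lemma 6 then bounds the total error $e$ by $C/(N\gamma)$, which closes an induction.

For Theorem 5, the features change by order one, but slowly. Lemma 6 shows that their second differences have vanishing total effect on the heavy residuals. Almost all of the hidden gradient therefore arrives in the first iterations, while the features are still frozen. Its sum is $-V/N$ to leading order, and momentum multiplies it by $1/\gamma$.

## 4 Realization of Assumptions 1–4

Let $d_0=d$ and $n=d+1$. The dataset $\mathcal D_\epsilon$ is
$$(\sqrt d\,\mathbf e_1,\,1),\ \dots,\ (\sqrt d\,\mathbf e_d,\,1),\quad(\epsilon\mathbf 1,\,\epsilon),\qquad 0<\epsilon\le1.$$
The narrow widths are $d_\ell=d^9H^{\ell-1}$ for an integer $H$. For $\Lambda=3$ there is a single narrow layer, and $H$ plays no role.

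The preactivation of $\mathbf 1$ at a first-layer neuron is a sum of $d$ weights whose signs nearly cancel. The drift lowers the positive weights and leaves the negative ones unchanged. A small relative drift therefore makes all these sums negative, while the heavy samples remain separated.

**Lemma 8.** *There is $C=C(\Lambda)$ with the following property. Given $\delta>0$, take $d$ large enough and then $H$ large enough. With probability at least $1-\delta/2$ over $v_0$, Assumptions 1–4 hold for all $c\in(0,1]$ and all*
$$\tau\in[\tau_1,\tau_2]:=[Cd^{-1/4}d_1,\ d_1/C].$$
*On the same event, $\|v_0\|$ is bounded by a constant depending on the narrow widths, and the full matrix $\bar K(v_0)$ is at least $I/C$. If also $\mathcal E_N$ holds and $N$ is large, then $d/C\le\epsilon^2\kappa\le Cd$.*

**Theorem 9.** *Fix $\Lambda\ge3$ and $\delta\in(0,1/2)$. There are $d$ and $H$ such that the following holds on $\mathcal D_\epsilon$ for every $c\in(0,1]$ and $A\ge1$. All constants are independent of $N$, $\epsilon$ and $\beta$.*

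*(a) Let $N$ be large, $\tau_1\le1/(N\gamma)\le\tau_2$ and $\epsilon\le A\gamma$. With probability at least $1-\delta$,*
$$\mathcal L(w_k)\ge\epsilon^2/2\qquad\text{for all }k\ge1/\gamma.\tag{12}$$

*(b) There is $c_0>0$ such that the following holds with probability at least $1-\delta$, whenever $N$ is large and $c_0\le N\epsilon\le2c_0$. We have $\kappa=\Theta(N^2)$, and Nesterov's momentum with the tuning (1) satisfies (12). From the same initialization, gradient descent satisfies $\mathcal L(w_k)\le C(1-1/(C\kappa))^k$.*

*(c) The critical widths are as follows, where $\kappa=\Theta(\epsilon^{-2})$ in the sense of Lemma 8.*

| Method | $N^\star$ |
|---|---|
| Gradient descent | $O(1)$ |
| Nesterov's momentum with $1-\beta\ge\epsilon/A$ | $\Theta(1/(1-\beta))$ |
| Nesterov's momentum with $\beta=\beta_\star$ | $\Theta(1/\epsilon)=\Theta(\sqrt\kappa)$ |

The short input can be read as a rare example. Suppose $\epsilon^{-2}$ is an integer, repeat each heavy sample $\epsilon^{-2}$ times, and include $(\mathbf 1,1)$ once. This multiplies both $\mathcal L$ and $L_1$ by $\epsilon^{-2}$, so the iterates for a given $\beta$ are unchanged. All inputs now have norm $\sqrt d$, and all labels equal $1$. Gradient descent fits every example, while the accelerated method ends up predicting exactly $0$ on the rare one.

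## 5 Conclusion and Broader Impact

The accelerated guarantee for deep ReLU networks cannot be extended to all widths at which gradient descent succeeds. When ill-conditioning comes from the sample weights, the additional factor is of order $\sqrt\kappa$, and this order is sharp. The example also shows how large momentum can remove a network's ability to fit rare data.

Three limitations remain. We fix the sample size and do not optimize the constants, which are large. We prove failure in a window of widths, which determines the critical width but does not describe every smaller width. Finally, we treat constant momentum only. We do not determine the critical width of the Heavy Ball method or of time-varying schedules.

## References

- I. Arnekvist, J. F. Carvalho, D. Kragic, J. A. Stork. The effect of target normalization and momentum on dying ReLU. arXiv:2005.06195, 2020.
- N. Bansal, A. Gupta. Potential-function proofs for gradient methods. *Theory of Computing*, 2019.
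- Y. Cho, L. Saul. Kernel methods for deep learning. NeurIPS, 2009.
- C. A. Desoer. Slowly varying discrete system $x_{i+1}=A_ix_i$. *Electronics Letters*, 1970.
- S. Eisenstat, I. Ipsen. Relative perturbation techniques for singular value problems. *SIAM J. Numer. Anal.*, 1995.
- K. Gupta, S. Wojtowytsch. Nesterov acceleration in benignly non-convex landscapes. ICLR, 2025.
- J. Hermant. Acceleration for Polyak–Łojasiewicz functions with a gradient aiming condition. arXiv:2602.10022, 2026.
- T. Kato. Schrödinger operators with singular potentials. *Israel J. Math.*, 1972.
- F. Liao, A. Kyrillidis. Provable accelerated convergence of Nesterov's momentum for deep ReLU neural networks. ALT, 2024. arXiv:2306.08109.
- X. Liu, Z. Pan, W. Tao. Provable convergence of Nesterov's accelerated gradient method for over-parameterized neural networks. *Knowledge-Based Systems*, 2022.
- Q. Nguyen. On the proof of global convergence of gradient descent for deep ReLU networks with linear widths. ICML, 2021.
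- H. Papazov, S. Pesme, N. Flammarion. Leveraging continuous time to understand momentum when training diagonal linear networks. AISTATS, 2024.
- A. Roy, S. Chakraborty. Training-loss guarantees for Muon with finite-step Newton–Schulz orthogonalization. arXiv:2610.03306, 2026.
- J.-K. Wang, C.-H. Lin, J. Abernethy. A modular analysis of provable acceleration via Polyak's momentum. ICML, 2021.
- P. Yue, C. Fang, Z. Lin. On the lower bound of minimizing Polyak–Łojasiewicz functions. COLT, 2023.

## A Proofs for Section 2

**Proof of Lemma 3.** The first two claims follow from the law of large numbers, since the entries of $b_0$ have variance $N^{-1/2}$.

Consider (6) at $W=W(0)$. Its second part is the uniform law of large numbers for the integrable function $\omega\omega^\top$ times indicators of intersections of two half-spaces, which form a VC class. For the first part, condition on $W(0)$. There are at most $(N+1)^m$ activation patterns. For each pattern, $Bb_0$ is Gaussian with covariance of norm $O(N^{-1/2})$. A union bound gives $\sup_\psi\|Bb_0\|=O(N^{-1/4}\sqrt{\log N})$.

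Now let $\|W-W(0)\|_F\le\log N$ and $\|\psi\|=1$. Neuron $j$ can change its activation only if $|\omega_j^\top\psi|\le N^{-1/3}$, or if its column moves by more than $N^{-1/3}$. The VC inequality for slabs bounds the number of neurons of the first kind by $O(N^{2/3})$, uniformly in $\psi$. There are at most $N^{2/3}\log^2N$ of the second kind.

With probability tending to one, $\max_j\|\omega_j\|\le\log N$ and $\max_j|b_{0,j}|\le N^{-1/4}\log N$. Hence $B(W,\psi)-B(W(0),\psi)$ has norm $O(N^{-1/6}\log^2N)$, and its product with $b_0$ has norm $O(N^{-1/12}\log^4N)$. This proves (6).

Row $i$ of $\Phi$ is $\psi_i^\top B(W,\psi_i)$, and $\psi_i$ is Lipschitz on bounded sets. Together with the Lipschitz property of $\sigma$, this gives (7). The gradient of $F$ in $\psi$ is $Bb$, whose norm is at most $C(1+\|b-b_0\|)$. Its gradient in $W$ has norm at most $N^{-1/2}\|\psi\|\|b\|$. Since $F$ is continuous and piecewise linear in each of these arguments, (8) follows. ∎

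## B Proofs for Section 3.1

**Proof of Theorem 4.** By (7), there is a constant $\iota\in(0,1]$ such that, for large $N$, the bound $\|u-u_0\|\le6\iota$ implies $\bar K(v_0)/2\preceq K\preceq2K_0$.

Define $z_0=0$ and
$$z_{k+1}=\beta(z_k-p_k),\qquad q_k=r_k-K_kz_k,\qquad \xi_k=\mu^b_k-\Phi_k^\top z_k.$$
Equations (3) and (4) give
$$\xi_{k+1}=\beta\xi_k-\Delta\Phi_k^\top z_{k+1},\qquad \Delta b_k=\Phi_{k+1}^\top z_{k+1}+\xi_{k+1}-\Phi_k^\top p_k.\tag{13}$$
Substituting into $r_{k+1}=\Phi_{k+1}b_{k+1}-y$ gives (11), with
$$e_k=\Delta\Phi_k(b_k-\Phi_k^\top p_k)+\Phi_{k+1}\xi_{k+1}.$$

If $\sum_{k<T}\|g_k^u\|\le\iota\gamma$, then Lemma 6 with $\rho=1$, together with (5) and (7), verifies the hypotheses of Lemma 7 for a fixed $C_0$. Let $\rho$ be the value that Lemma 7 supplies. We prove by induction on $T$ that
$$|g^u|_T\le\iota\gamma,\qquad |e|_T\le1.\tag{14}$$
The case $T=0$ is trivial. Assume (14). Since $\|q_0\|\le C$, Lemma 7 gives
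$$\max_{k\le T}\rho^{-k}(\|q_k\|+\|z_k\|)+|p|_{T+1}\le C.\tag{15}$$

**Step 1: Partial sums of $z$.** Let $Z_k=\sum_{t\le k}z_t$. By (11), $z_k=K_k^{-1}(\Delta q_k-e_k)+p_k$. The matrices $K_k^{-1}$ have bounded total variation, so summation by parts gives $\|Z_k\|\le C$ for $k<T$. Since $z_T$ and $z_{T+1}$ are bounded, the same holds for $k\le T+1$.

**Step 2: Bounding $\xi$.** Put $\tilde\xi_k=\xi_k+\Delta\Phi_{k-1}^\top Z_k$. By (13),
$$\tilde\xi_{k+1}=\beta\tilde\xi_k+(D\Phi_k)^\top Z_k.$$
Apply the elementary bound (21) below to each coordinate of this recursion and to $\Delta\varphi_j$. For $T'\le T+1$, this yields
$$\sum_{k<T'}\rho^{-k}|\xi_{k+1,j}|\le C\gamma^{-1}|D\varphi_j|_{T'}.\tag{16}$$
For $T'=T$, Lemma 6 bounds the right side by $Ca_j$. So all partial sums of $\xi_1,\dots,\xi_T$ have norm at most $C$.

**Step 3: Closing the induction.** Sum the second identity in (13), using summation by parts on its first term. This gives $\|b_k-b_0\|\le C$ for $k\le T$. By (4), (8) and (15),
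$$|g^u|_{T+1}\le C/N.$$
This is at most $\iota\gamma$ when $N\gamma$ is large. Lemma 6 now applies at horizon $T+1$, so (8) and (16) give
$$|e|_{T+1}\le C|\Delta u|_{T+1}+C\gamma^{-1}\sum_ja_j|D\varphi_j|_{T+1}\le\frac C{N\gamma}\le1.$$

Thus (15) holds for every $T$, and $\|r_k\|\le C\rho^k$. By (7) and (8), the residual at $w_{k+1}=\theta_k-g_k$ has norm at most $C\|r_k\|$. Finally,
$$2c/\kappa=\lambda_{\min}(P^{1/2}K_0P^{1/2})\le CP_{\min},$$
which gives the stated rate. ∎

## C Proofs for Section 3.2

**Proof of Theorem 5.** Here $\Phi,K,r,J$ refer to the heavy samples, $p_k=hr_k$, and $\rho=1$. Let $l_k$ and $l_k'$ be the contributions of the light sample to $g_k^b$ and $Ng_k^u$. Define
$$\bar g_k=\bar h\sum_{i,j}\bar r_{k,i}\,[\bar K^{-1}(\bar r_k+y)]_j\,U_{ij}.$$
We extend $\bar g_k$ and $V$ by zero on the wide layer. By (9), $\bar g_k$ decays geometrically and $\sum_k\bar g_k=-V$. Let
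$$E_T=\sum_{k<T}\big(\|r_k-\bar r_k\|+\|Ng_k^u-\bar g_k\|\big).$$
For a small fixed $\iota>0$, we show that $E_T\le\iota$ implies $E_{T+1}=o(1)$, uniformly in $T$. Induction from $E_0=0$ then gives $\sup_TE_T\to0$.

**Step 1: The hidden weights.** Unrolling (3) gives
$$u_k=u_0-\gamma^{-1}\sum_{t<k}(1-\beta^{k-t+1})g_t^u.$$
For all $k,t\ge0$, the coefficient $\mathbb 1_{t<k}(1-\beta^{k-t+1})$ differs from $1-\beta^k$ by at most $\gamma(t+1)$. Hence
$$\|u_k-u_0-\tau(1-\beta^k)V\|\le2\tau E_T+o(1),\qquad k\le T.\tag{17}$$
By Assumptions 3 and 4, compactness and (7), we can choose $\iota$ so that two properties hold for $k\le T$. First, $I/C\preceq hK_k\preceq I/2$. Second, all first-layer preactivations of $x_n$ are negative once $k\ge1/\gamma$. With (8) and $\epsilon=O(\gamma)$, it follows that
$$\|l_k\|\le C\gamma^2(1+\|b_k-b_0\|)\mathbb 1_{k<1/\gamma},\qquad \|l'_k\|\le C\gamma^2(1+\|b_k-b_0\|)^2\mathbb 1_{k<1/\gamma}.\tag{18}$$
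Also $|g^u|_T\le C\gamma$. Lemma 6 and $\sum_ja_j\le C\sqrt N$ give
$$\max_{k<T}\|\Delta u_k\|\le C\gamma,\qquad |\Delta u|_T\le C,\qquad |D\Phi|_T\le C\gamma\sqrt N.\tag{19}$$

**Step 2: The output layer has bounded path length.** Define $z_k$ and $\xi_k$ as in Appendix B. With the light sample included, (13) becomes
$$\xi_{k+1}=\beta\xi_k-\Delta\Phi_k^\top z_{k+1}-\beta l_k,\qquad \Delta b_k=\Phi_k^\top(z_{k+1}-p_k)+\beta\xi_k-(1+\beta)l_k.$$
Insert the second identity into $\Delta r_k=\Phi_{k+1}\Delta b_k+\Delta\Phi_kb_k$. The matrix $\Phi_{k+1}\Phi_k^\top=K_k+O(\gamma)$ has bounded inverse, so we can solve for $z_{k+1}$. For $k<T$, (8) gives
$$\|z_{k+1}\|+\|\Delta b_k\|\le C_2\big(\|r_k\|+\|r_{k+1}\|+\|\Delta u_k\|(1+\|b_k-b_0\|)+\|l_k\|+\|\xi_k\|\big).$$

Set $S_k=1+\sum_{t<k}\|\Delta b_t\|+C_2\|\xi_k\|/\gamma$. The recursion for $\xi$ implies
$$\Delta S_k\le\|\Delta b_k\|-C_2\|\xi_k\|+C\gamma^{-1}\big(\|\Delta u_k\|\|z_{k+1}\|+\|l_k\|\big).$$
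Substitute the preceding bound, and use (18) and $\|\Delta u_k\|\le C\gamma$. The terms $C_2\|\xi_k\|$ cancel, leaving
$$S_{k+1}\le\big(1+C\|\Delta u_k\|+C\gamma\mathbb 1_{k<1/\gamma}\big)S_k+C(\|r_k\|+\|r_{k+1}\|).$$
Since $|r|_T\le C$, Grönwall's inequality and (19) give $S_k\le C$ for $k<T$. By (3), the last increment satisfies $\|\Delta b_{T-1}\|\le2|g^b|_T\le C$. Therefore $|\Delta b|_T\le C$, and (18) gives $|l|_{T+1}+|l'|_{T+1}\le C\gamma$.

**Step 3: Late gradients are negligible.** The product rule for $D$ reads
$$Dr_k=\Phi_kDb_k+(D\Phi_k)b_k+\Delta\Phi_k\Delta b_k+\beta\Delta\Phi_{k-1}\Delta b_{k-1}.$$
Use (3), (19), Step 2 and $\|b_k\|\le CN^{1/4}$. For $1\le k<T$, we obtain
$$r_{k+1}=(I-hK_k)(2r_k-r_{k-1})+e'_k,\qquad \sum_k\|e'_k\|\le C\gamma N^{3/4}=o(1).$$

We apply the usual argument for slowly varying systems (Desoer, 1970). An eigenvalue $t$ of $hK_k$ gives two eigenvalues of modulus $\sqrt{1-t}$ for the companion matrix of this recursion. The companion matrices thus lie in a compact set with spectral radius uniformly below one. So a fixed power of each has norm at most $1/4$. Consecutive matrices differ by $O(\gamma)$, so the time-varying products of that length have norm at most $1/2$ for large $N$.

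By variation of constants and the bound $\|Ng_k^u\|\le C\|r_k\|+\|l_k'\|$, for every $k_0$,
$$\sum_{k_0\le k\le T}\big(\|r_k\|+\|Ng_k^u\|\big)\le Ce^{-k_0/C}+o(1).\tag{20}$$

**Step 4: Early gradients converge.** For each fixed $k$, induction using (3), (4) and Lemma 3 gives
$$u_k-u_0=O(1/N),\qquad r_k\to\bar r_k,\qquad \|b_k-b_0-\Phi_k^\top\bar K^{-1}(\bar r_k+y)\|\to0.$$
Indeed, $\Phi_k-\Phi_0$, $\Phi_kb_0$ and $l_k$ tend to zero, while $\beta\to1$. In the limit, $b_k-b_0$ therefore follows the iteration with frozen features that defines $\pi_k$.

By Assumption 2, $\partial_v\psi_i(v_k)\to\partial_v\psi_i(v_0)$. Also $U_{ij}=(\partial_v\psi_i)^\top\Sigma(\psi_i,\psi_j)\psi_j$, and the wide-layer block of $J_k$ is $O(N^{-1/4})$. Thus (6) gives $Ng_k^u\to\bar g_k$.

Combine this with (20), letting first $N$ and then $k_0$ tend to infinity. We get $E_{T+1}=o(1)$, as required. The drift formula follows from (17). The hidden parts of $w_k$ and $\theta_k$ differ by at most $\sum_t\|g_t^u\|=O(1/N)$. So Assumption 4 gives $f_1(x_n)=0$ at $w_k$ for all $k\ge1/\gamma$. ∎

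## D Proofs for Section 3.3

### D.1 Proof of Lemma 6

If $q_k=\beta q_{k-1}+e_k$ and $q_{-1}=0$, then unrolling and using $1-\beta/\rho\ge\gamma/2$ gives
$$\max_{k<T}\rho^{-k}\|q_k\|\le|e|_T,\qquad |q|_T\le2|e|_T/\gamma.\tag{21}$$
By (3), $|Du|_T\le3G$. Applying (21) to $\Delta u$ proves the first two claims.

For a scalar sequence, put $[q]=|Dq|_T/\gamma$. Then $\max_{k\le T}|q_k|\le|q_0|+2[q]$. The identity
$$D(qq')_k=q_kDq_k'+q_k'Dq_k+\Delta q_k\Delta q'_k+\beta\Delta q_{k-1}\Delta q'_{k-1}$$
and (21) give
$$[qq']\le|q_0|[q']+|q_0'|[q]+8[q][q'].\tag{22}$$

Next let $\sigma_k=\sigma(q_k)$. By convexity,
$$D\sigma_k=(\sigma_{k+1}-\sigma_k)+\beta(\sigma_{k-1}-\sigma_k)\ge\sigma'(q_k)Dq_k\ge-|Dq_k|.$$
Thus $|D\sigma_k|\le D\sigma_k+2|Dq_k|$. Since $|\Delta\sigma_k|\le|\Delta q_k|$ and $1-\beta/\rho\le\gamma$, (21) gives
$$\sum_{k<T}\rho^{-k}D\sigma_k=\rho^{1-T}\Delta\sigma_{T-1}+(1-\beta/\rho)\sum_{k<T-1}\rho^{-k}\Delta\sigma_k\le3|Dq|_T.$$
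Therefore
$$[\sigma(q)]\le5[q].\tag{23}$$

Every hidden weight has seminorm $[\cdot]$ at most $3G/\gamma\le3R$. Applying (22) and (23) through the narrow layers bounds the seminorm of each coordinate of $\psi_i$ by $CG/\gamma$. One more application bounds that of wide neuron $j$ by $C(1+\|\omega_j\|)G/\gamma$. Dividing by $\sqrt N$ proves the remaining claims. ∎

### D.2 Proof of Lemma 7

**Step 1: One mode.** Freeze $K$ and set $e=0$. Let $A=K^{1/2}P^{1/2}$. Express $K^{-1/2}q$ and $P^{-1/2}z$ in the left and right singular bases of $A$. For a singular value $a$, we have $a^2\le1/2$, and the corresponding scalar coordinates $(q,\zeta)$ obey
$$r=q+a\zeta,\qquad q^+=(1-a^2)r,\qquad \zeta^+=\beta(\zeta-ar).$$
Let $Q_1=q^2+\zeta^2$ and $Q_2=(a\zeta+\gamma q)^2+a^2q^2$. The latter is a form of the standard potential for Nesterov's method (see Bansal and Gupta, 2019). Expanding gives
$$Q_1-Q_1^+=(1-\beta^2)(\zeta-ar)^2+a^2\zeta^2+a^2(1-a^2)r^2\ge(a^2+\gamma/3)\zeta^2,$$
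$$Q_2-Q_2^+=a^2\big[(r-\beta q)^2+(1-\beta^2)q^2+a^2(1-a^2)r^2\big]\ge a^2(\gamma q^2+a^2r^2/2).$$

Set $Q=Q_1+Q_2/(a^2+\gamma^2)$, so that $Q_1\le Q\le3Q_1$. Using $q^2\le2r^2+\zeta^2$, we obtain
$$Q^+\le\Big(1-\frac\nu{12}\Big)Q,\qquad \nu=\frac{a^2(a^2+\gamma)}{a^2+\gamma^2}\ge\max\Big\{a^2,\ \tfrac12\min\{\gamma,a^2/\gamma\}\Big\}.\tag{24}$$

**Step 2: One seminorm per scale.** Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[1/C_0,C_0]$ and supported in $[1/(2C_0),2C_0]$. Define
$$\mathcal N_i^2=\sum_{\text{modes}}\chi(a^2/P_{ii})^2\,Q,\qquad \mathcal N=\sum_i\mathcal N_i.$$
Since $P/C_0\preceq A^\top A\preceq C_0P$, every mode has $\chi(a^2/P_{ii})=1$ for some $i$. Thus $\mathcal N$ is equivalent to $\|q\|+\|P^{-1/2}z\|$. Since $p=K^{-1/2}AA^\top K^{-1/2}r$, we also have $\|p\|\le C\sum_iP_{ii}\mathcal N_i$. By (24), for a suitable $C_1$, a frozen step satisfies
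$$\mathcal N^++\|p\|/C\le\rho\,\mathcal N.\tag{25}$$

**Step 3: Changing $K$.** We claim that replacing $K$ by $K'$ changes $\mathcal N$ by at most $C\|K'-K\|\mathcal N$. The argument uses multiplicative perturbations, in the manner of Eisenstat and Ipsen (1995). Let
$$\mathsf A=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix},\qquad \mathsf S=\operatorname{diag}(K'^{1/2}K^{-1/2},\,I),\qquad \mathsf A'=\mathsf S\mathsf A\mathsf S^\top.$$
Then $\mathsf A'-\mathsf A=\mathsf A'(I-\mathsf S^{-\top})+(\mathsf S-I)\mathsf A$. For unit eigenvectors $x,x'$ of $\mathsf A,\mathsf A'$, with eigenvalues $t,t'$, this implies
$$|t-t'|\,|\langle x,x'\rangle|\le C(|t|+|t'|)\|K'-K\|.$$
If $|f(t)|+|tf'(t)|\le C$ on $\mathbb R\setminus\{0\}$, then $|f(t)-f(t')|\le C|t-t'|/(|t|+|t'|)$. Expanding in the two eigenbases therefore gives
$$\|f(\mathsf A')-f(\mathsf A)\|\le C\|K'-K\|.$$

Each $\mathcal N_i$ is the norm of a linear image of $(K^{-1/2}q,P^{-1/2}z)$. This linear map is assembled from blocks of matrices $f(\mathsf A)$. Each such $f$ is the even or odd extension of $\chi(a^2/P_{ii})$ times one of
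$$1,\qquad \frac a{\sqrt{a^2+\gamma^2}},\qquad \frac\gamma{\sqrt{a^2+\gamma^2}}.$$
These functions satisfy the required bound uniformly in $P$ and $\gamma$. Since also $\|K'^{-1/2}-K^{-1/2}\|\le C\|K'-K\|$, the claim follows.

Together with (25), the claim gives
$$\mathcal N(k+1)+\|p_k\|/C\le(\rho+C\|\Delta K_k\|)\mathcal N(k)+C\|e_k\|.$$
Multiply by $\rho^{-k-1}$, apply Grönwall's inequality, and sum over $k<T$. The bound $\|z_k\|+\|p_k\|\le C\mathcal N(k)$ completes the proof. ∎

## E Proofs for Section 4

### E.1 Proof of Lemma 8

In this proof, constants depend only on $\Lambda$. We use the arc-cosine formula of Cho and Saul (2009) and its derivative. For a standard Gaussian $g$ and vectors $\psi,\psi'$ at angle $\vartheta$,
$$\mathbb E\,\sigma(g^\top\psi)\sigma(g^\top\psi')=\tfrac12\|\psi\|\|\psi'\|\hat\sigma(\cos\vartheta),\qquad \hat\sigma(\cos\vartheta)=\frac{\sin\vartheta+(\pi-\vartheta)\cos\vartheta}\pi,$$
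$$\mathbb E\,g\,\sigma'(g^\top\psi)\sigma(g^\top\psi')=\frac{\pi-\vartheta}{2\pi}\psi'+\frac{\sin\vartheta}{2\pi}\frac{\|\psi'\|}{\|\psi\|}\psi.\tag{26}$$
Let $\varsigma$ be the $(\Lambda-2)$-fold composition of $\hat\sigma$. On $[0,1]$ it is $1$-Lipschitz, strictly increasing and strictly convex, with $0<\varsigma(0)<\varsigma(1)=1$.

**Step 1: The first layer.** The matrix $\Gamma=\sqrt d\,W_1(0)$ has standard Gaussian entries. Its $i$-th row is the preactivation vector of heavy sample $i$. Let $\bar f_\ell=f_\ell/\sqrt{d_\ell}$. With probability tending to one as $d\to\infty$, every column $a$ satisfies
$$\sum_i\Gamma_{ia}\le d^{3/4},\qquad \#\{i:\Gamma_{ia}>0\}\ge\frac d4,\qquad \frac d4\le\sum_i\sigma(\Gamma_{ia})\le d.\tag{27}$$
Indeed, each of the $d^9$ columns fails with probability $e^{-\Omega(\sqrt d)}$. By Chebyshev's inequality, with probability $1-O(1/d)$ we also have
$$\big|\langle\bar f_1(x_i),\bar f_1(x_j)\rangle-\tfrac12\hat\sigma(\langle x_i,x_j\rangle/d)\big|\le d^{-3},\qquad i,j\le d+1.\tag{28}$$
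Fix such a $\Gamma$, with also $\|W_1(0)\|^2=\Theta(d_1/d)$. In Steps 2–5, $o(1)$ refers to convergence in probability as $H\to\infty$.

**Step 2: The other narrow layers.** For $2\le\ell\le\Lambda-2$, we have $\bar f_\ell=\sigma(\bar W_\ell^\top\bar f_{\ell-1})$, where $\bar W_\ell=H^{-1/2}W_\ell$ and $\|\bar W_\ell(0)\|\to1$. Applying Chebyshev's inequality layer by layer gives
$$\bar K_{ij}=2^{2-\Lambda}\|\bar f_1(x_i)\|\|\bar f_1(x_j)\|\,\varsigma\big(\cos\angle(\bar f_1(x_i),\bar f_1(x_j))\big)+o(1).\tag{29}$$
Both sides are Lipschitz on bounded sets of first-layer weights, uniformly in $H$. Hence (29) holds uniformly on such sets. Assumption 2 holds almost surely once the features are nonzero.

Among the heavy samples, only sample $i$ depends on $\Gamma_{ia}$. Fix $a$, and let $t^{(\ell)}_{ij}$ be the limit of $\langle\partial\bar f_\ell(x_i)/\partial\Gamma_{ia},\bar f_\ell(x_j)\rangle$. At $\ell=\Lambda-1$ we take the expectation over the wide layer. The same use of Chebyshev's inequality, with (26), gives
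$$t^{(1)}_{ij}=\frac{\sigma'(\Gamma_{ia})\sigma(\Gamma_{ja})}{d_1},\qquad t^{(\ell+1)}_{ij}=\frac{\pi-\vartheta}{2\pi}t_{ij}^{(\ell)}+\frac{\sin\vartheta}{2\pi}\frac{\|\bar f_1(x_j)\|}{\|\bar f_1(x_i)\|}t_{ii}^{(\ell)}.$$
Here $\vartheta\le\pi/2$ is the limiting angle at layer $\ell$, and the norm ratio is at most $2$. By induction, $t_{ij}:=t_{ij}^{(\Lambda-1)}$ satisfies
$$4^{2-\Lambda}\,t_{ij}^{(1)}\le t_{ij}\le t_{ij}^{(1)}+t_{ii}^{(1)}.\tag{30}$$

**Step 3: All entries of $M$ are positive.** By (28) and (29), for large $H$ the heavy block is
$$\bar K=c_1I+c_2\mathbf 1\mathbf 1^\top+O(d^{-2})$$
in operator norm, with constants $c_1,c_2>0$. Its top eigenvalue is $\lambda=\Theta(d)$, and the others lie in $[c_1/2,2c_1]$. We have $\|(\bar K-(c_1+c_2d)I)\mathbf 1\|=O(d^{-3/2})$. So the component of $\mathbf 1$ orthogonal to the top eigenvector has norm $O(d^{-5/2})$. By (9),
$$\bar r_k=-\pi_k(\bar h\lambda)\mathbf 1+O\big(d^{-5/2}(1-\bar hc_1/2)^{k/2}\big),\qquad \bar K^{-1}\mathbf 1=\mathbf 1/\lambda+O(d^{-5/2}).$$
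Substitute into (10), and use (9) and $\bar h\sum_k|\pi_k(\bar h\lambda)|\le C/d$. This gives
$$M=\frac{2}{\lambda^2(4-3\bar h\lambda)}\mathbf 1\mathbf 1^\top+O(d^{-3}).$$
Hence every entry of $M$ lies in $[d^{-2}/C,\ Cd^{-2}]$, uniformly in $c$.

**Step 4: Assumption 4.** Along the drift, $\Gamma$ has velocity $\dot\Gamma=\sqrt d\,V_1$, and $\dot\Gamma_{ia}=-d\sum_jM_{ij}t_{ij}+o(1)$. By (27) and (30),
$$\frac{\sigma'(\Gamma_{ia})}{Cd_1}-o(1)\le-\dot\Gamma_{ia}\le\frac{C(1+\sigma(\Gamma_{ia}))}{d_1}.\tag{31}$$
The preactivation of $\mathbf 1$ at neuron $a$ is $d^{-1/2}\sum_i(\Gamma_{ia}+t\dot\Gamma_{ia})$. For large $H$, the sum is at most $d^{3/4}-td/(Cd_1)$. It is negative for all $a$ once $t>Cd^{-1/4}d_1$.

**Step 5: Assumption 3.** By (28) and (31), each heavy feature $\bar f_1(x_i)$ moves by at most $Ct/d_1$. Initially their pairwise cosines are close to $1/\pi$. For $t\le d_1/C$, these cosines stay below $1/2$, and the norms change by a factor of at most $1.1$.

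For $\ell\ge2$, the $\ell$-th block of $U_{ij}$ has norm at most $CH^{-1/2}$. Since $\sum_{i,j}M_{ij}\le C$, the matrix $\bar W_\ell$ moves by at most $Ct/H=o(1)$. So (29) holds along the whole segment.

The normalized off-diagonal entries of the heavy block are therefore at most $\varsigma(1/2)+o(1)<1$. Hence the $\psi_i$ remain pairwise non-parallel, and the block remains positive definite. Its trace at most doubles, which proves Assumption 3.

**Step 6: The condition number.** For large $H$, the full matrix at initialization satisfies
$$2^{\Lambda-1}\bar K(v_0)=\varsigma(0)\mathbf 1\mathbf 1^\top+(1-\varsigma(0))I+E+O(d^{-2}).$$
Here $E$ has entries $\varsigma(d^{-1/2})-\varsigma(0)$ in the off-diagonal positions of its last row and column, and zeros elsewhere. As $d\to\infty$, we have $\|E\|\to\varsigma'(0)$. By strict convexity, $\varsigma'(0)<1-\varsigma(0)$. Thus $\bar K(v_0)\succeq I/C$, which gives Assumption 1.

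The diagonal entries of $\bar K(v_0)$ are bounded, so (7) gives $\alpha_0^2=\Theta(N\epsilon^2)$. Also $\|X\|_F^2=\Theta(d^2)$, and $\|W_\ell(0)\|^2=\Theta(d_\ell/d_{\ell-1})$ for $\ell<\Lambda$. This bounds $\|v_0\|$ and gives $L_1=\Theta(dN)$. Hence $\kappa=\Theta(d/\epsilon^2)$. ∎

### E.2 Proof of Theorem 9

**(a)** Fix $v_0$ in the event of Lemma 8. Suppose (12) failed for infinitely many $N$, with initializations in $\mathcal E_N$ and admissible $(\beta,\epsilon)$. Along a subsequence, $1/(N\gamma)$ would converge to some $\tau\in[\tau_1,\tau_2]$. This contradicts Theorem 5, because $F(x_n)=0$ implies $\mathcal L\ge\epsilon^2/2$.

So, given $v_0$, (12) holds on $\mathcal E_N$ for all large $N$, simultaneously for all admissible parameters. By dominated convergence over $v_0$, it holds with probability at least $1-\delta/2-o(1)$.

**(b)** By (1) and Lemma 8, $1-\beta_\star=\Theta(\epsilon\sqrt{c/d})$, with constants depending only on $\Lambda$. When $N\epsilon\in[c_0,2c_0]$, the number $1/(N\gamma)$ is thus within a factor $C(\Lambda)$ of $\sqrt{d/c}/c_0$.

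The ratio $\tau_2/\tau_1$ grows like $d^{1/4}$. For large $d$, we can therefore choose $c_0$ so that this whole range lies in $[\tau_1,\tau_2]$. Also $\epsilon=O(\gamma)$, so the argument for (a) gives (12). On the same event, Theorem 4 with $\beta=0$ gives the bound for gradient descent.

**(c)** The constant in Theorem 4 is uniform over the event of Lemma 8, which gives all three upper bounds. When $\gamma$ or $\epsilon$ is small, (a) or (b) gives a width of the stated order at which convergence has probability at most $\delta<1/2$. Otherwise, the lower bounds follow from $N^\star\ge1$. ∎
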